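# GEOMETRY OF FRAGMENTED MAPS AND GRID CODES IN MINIMAL NONLINEAR REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cognitive map is usually pictured as one coordinate system for a whole environment. Neural maps, however, restart at doorways and repeat periodically across open space. We derive all three geometries from one objective: exact next-state prediction with minimal activity and readout norm. We replace the linear readout of a recent theory by a wide nonlinear one and study navigation tasks as the activity weight $\lambda$ tends to zero. We prove that every minimal representation is asymptotically an *atlas* of flat local charts with shared action vectors. A small room receives one chart, and rooms joined by narrow doorways receive superimposed copies of it. A large open arena breaks into charts of width $\lambda^{-1/3}$, up to an explicit logarithm, and the global coordinates of the linear theory then explain a vanishing fraction of the variance. We solve two planar tasks with sharp constants. With six movement directions, the charts form a honeycomb and the representation is locally a periodic hexagonal code. With four, they are diagonal bricks of aspect ratio $3^{1/3}$. Inputs and targets are one-hot, and no periodicity, bottleneck or nonnegativity constraint is imposed.

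## 1 INTRODUCTION

Whether spatial knowledge forms one Euclidean map or a collection of linked local maps is a long-standing question (Peer et al., 2021). Entorhinal maps reset between corridors (Derdikman et al., 2009). They initially repeat across connected rooms, although they can merge with experience (Carpenter et al., 2015). In open arenas they repeat on a hexagonal lattice (Hafting et al., 2005). A theory of cognitive-map geometry should say when each organization is optimal.

Anonymous (2027) derived geometry from task structure using the minimum-representation-norm solutions (MRNS) of Braun et al. (2025). In a linear network predicting the next state, the dominant principal components are the *action-consistent coordinates*: functions of the state that each action changes by a fixed amount. For navigation, this gives one global map at every arena size. However, the linear network generally cannot fit its targets, and the map need not dominate its activity. One task with three dominant components has a participation ratio near 26. That paper leaves a theory of nonlinear solutions open.

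Related work on nonlinear readouts explains why inputs with the same target should merge. Liu et al. (2022) derive parallelograms in summed embeddings by assuming an injective decoder. Beaglehole et al. (2024) show that a collapsed kernel is optimal when the kernel matrix is free. Chen et al. (2023) and Li & Ruan (2025) study a learned linear map followed by a kernel machine, which is our architecture, and establish low rank and the decoupling of distant clusters. These results do not determine when a map should break or what its pieces should be.

Fragmentation and periodicity have their own theories. Klukas et al. (2021) place breaks where observations are surprising. Normative accounts of grid cells optimize among periodic codes (Wei et al., 2015), combine center–surround inputs with nonnegativity (Dordek et al., 2016; Sorscher et al., 2023), or require actions to act through matrices (Dorrell et al., 2023). Dorrell & Whittington (2026) review this literature. Our model has no sensory cues and none of these constraints.

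Here we characterize the global optima of a nonlinear MRNS objective on lattice navigation tasks. We reduce the optimization to a partition problem (Theorem 2.3) and identify the scale at which a global map fails (Theorem 2.4). We then solve the partition problem for the triangular and square lattices (Theorems 3.1 and 3.2).

The closest mathematical precedents come from materials science. Müller (1993) proved that a one-dimensional variational problem selects a sawtooth with a cube-root period. Bourne et al. (2014) proved triangular crystallization for an energy combining second moments with square roots of cell areas. Together with Wulff's inequality, their theorem also gives the continuum lower bound for our honeycomb. We use a sharp inequality for a single tile, which identifies the tile and the neural metric together. Our main contribution is to show that a predictive network with unrestricted embeddings is forced into this geometry.

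## 2 THEORETICAL RESULTS

We first define the objective, then characterize its minimizers, and finally compare small and large environments.

### 2.1 COGNITIVE MAP AS MRNS IN NONLINEAR PREDICTIVE NETWORKS

Fix a lattice $\Lambda\subset\mathbb R^d$ with basis $b_1,\dots,b_d$. Fix a finite action set $\mathcal A=-\mathcal A\subset\Lambda$ containing this basis and the stay action $0$. A task consists of a set $\mathcal S\subset\Lambda$ of $n$ states and a collection of transitions $(s,a,s+a)$ between them. Moves may be missing, as they are at walls. A state with a missing move is a *boundary state*. A *room of side $R$* is a translate of $\{\sum_i x_ib_i:x_i\in\{1,\dots,R\}\}$ with all internal moves present.

**Assumption 1.** Every transition has its reverse, and every state has a stay transition. Stays are repeated until every state is the target of $n_{\rm vis}=|\mathcal A|$ samples.

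Every state is then also the source of $n_{\rm vis}$ of the $P=n_{\rm vis}n$ samples. The columns of $X$ concatenate one-hot state and action codes, and the columns of $Y$ are one-hot next states. The network never receives coordinates. It computes

$$H=W_1X\in\mathbb R^{D_h\times P},\qquad \widehat Y=W_2\,\phi(H).$$

The fixed nonlinear layer $\phi$ maps each column into a Hilbert space, with

$$\langle\phi(h),\phi(h')\rangle=\kappa(|h-h'|),\qquad \kappa(t)=e^{-t^\alpha},\qquad 0<\alpha\le2.$$

For $\alpha=2$, this is a dense population of Gaussian tuning curves. For $\alpha=1$, it is the Laplace kernel.

The hidden vector of a sample is $u_s+v_a$, where $u_s$ and $v_a$ are columns of $W_1$. Shifting all $u_s$ and all $v_a$ in opposite directions leaves $H$ unchanged, so we set $v_0=0$. We define the linear map $V:\mathbb R^d\to\mathbb R^{D_h}$ by $Vb_i=v_{b_i}$.

For an activity weight $\lambda\in(0,1)$, set

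$$\rho=\Big(\tfrac16\log\tfrac1\lambda\Big)^{1/\alpha},\qquad \ell=(n_{\rm vis}\lambda\rho^2)^{-1/3}.$$

These will be the scale of a neural step and the scale of a chart. All limits are along sequences $\lambda\to0$ with $\Lambda,\mathcal A,\alpha$ fixed. The environment and the width may vary with $\lambda$.

**Assumption 2.** There are $O(n/\ell)$ boundary states, and $D_h\ge n+d$.

**Definition 2.1.** Consider

$$J=\lambda\|W_1X\|_F^2+\|W_2\|_F^2\qquad\text{subject to}\qquad W_2\phi(W_1X)=Y.$$

A *nonlinear MRNS* is a sequence of feasible networks with $J\le\inf J+o(n/\ell)$. In particular, any sequence of global minimizers qualifies.

Rescaling $H$ gives an equivalent problem with unit weight on both terms and tuning width $\sqrt\lambda$. Thus we study the original MRNS penalty with a sharply tuned nonlinear layer.

### 2.2 AN ATLAS OF LOCAL CHARTS DETERMINES MRNS GEOMETRY

For a symmetric matrix $Q$, write $Q[z]=z^\top Qz$. The candidate neural metrics form the Ryshkov polyhedron of lattice packing theory:

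$$\mathcal R=\{Q:\ Q[z]\ge1\text{ for all }z\in\Lambda\setminus\{0\}\}.$$

Every $Q\in\mathcal R$ is positive semidefinite by density of rational directions, and hence positive definite by Minkowski's convex body theorem.

**Definition 2.2.** An *atlas* is a map $c:\mathcal S\to\mathbb R^d$. Its level sets $E_j$ are *charts*, and its values $c_j$ are their *anchors*. Let $m_x$ be the number of charts from which a transition leads to $x$. Define

$$N(c)=\sum_{x\in\mathcal S}(m_x-1),\qquad 
\mathcal E(Q,c)=\frac{\ell}{n}N(c)+\frac1{n\ell^2}\sum_{x\in\mathcal S}Q[x-c(x)].$$

The first term counts duplicated representations of states along chart borders, reminiscent of the cloned states of George et al. (2021). The second measures the activity needed to encode position relative to an anchor.

**Theorem 2.3.** *Under Assumptions 1 and 2, every nonlinear MRNS has a subsequence along which $V^\top V/\rho^2\to Q\in\mathcal R$ and there are atlases $c$ with the following properties.*

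*(i) The representation is asymptotically flat on each chart:*

$$v_a=Va+o(\rho),\qquad \frac1n\sum_x|u_x-V(x-c(x))|^2=o(\rho^2\ell^2).$$

*(ii) The atlas is asymptotically optimal. Its cost is bounded,*

$$J=n+\frac n\ell\big(\mathcal E(Q,c)+o(1)\big),$$

*and $\mathcal E(Q,c)\le\mathcal E(Q',c')+o(1)$ for every fixed $Q'\in\mathcal R$ and every sequence of atlases $c'$ of bounded cost.*

*(iii) The $d$ largest eigenvalues of the PCA covariance of $H$ are each $\Theta(\rho^2\ell^2)$. All the others sum to $o(\rho^2\ell^2)$.*

The proof is in Appendix A.

Although the network has more hidden units than states, $d$ components carry asymptotically all of its variance. They encode position within the current chart.

### 2.3 ENVIRONMENT SIZE DETERMINES WHETHER A GLOBAL MAP FORMS

**Theorem 2.4.** *There is $\tau_0>0$, depending only on the lattice and its basis, such that the following hold in Theorem 2.3.*

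*(i) Suppose $\mathcal S$ consists of a fixed number of disjoint rooms of side $R$, joined by $o(R^{d-1})$ transitions, and $R/\ell\to\tau\in(0,\tau_0]$. Then $c(x)$ can be taken to be the center of the room containing $x$.*

*(ii) Suppose $\mathcal S$ is one room and $R/\ell\to\infty$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, eventually, all but $\varepsilon n$ states lie in charts with between $\ell^d/C_\varepsilon$ and $C_\varepsilon\ell^d$ states. The best affine fit to $x\mapsto u_x$ explains a fraction $o(1)$ of its variance.*

The proof is in Appendix B.

In a room, the action-consistent coordinates are exactly the affine functions. The linear theory therefore predicts the nonlinear geometry correctly in a single room of the size in (i). It fails across doorways, where the network reuses one map in every room. It also fails in large open rooms, where the map breaks without any wall or cue.

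## 3 EXACT SOLUTIONS FOR PLANAR NAVIGATION

In this section, $\mathcal S$ is one planar room with $R/\ell\to\infty$, and Assumptions 1 and 2 hold. We say that the charts are *asymptotically copies of* $\Pi\subset\mathbb R^2$ if all but $o(n)$ states lie in charts $E_j$ that differ from $\Lambda\cap(c_j+\ell\Pi)$ in $o(\ell^2)$ points, uniformly in $j$.

### 3.1 Six movement directions produce a hexagonal grid code

Let $\Lambda$ be the triangular lattice with unit spacing. Its actions are stay and the six nearest-neighbor moves. This enlarges the action-merged graph of Garvert et al. (2017) studied by Anonymous (2027).

Set $K=\operatorname{conv}\mathcal A$ and $\sigma=(12/5)^{1/3}$. Let $\Gamma$ be the lattice of centers of the honeycomb containing the tile $\sigma K$. Define the $\Gamma$-periodic function

$$\psi(y)=y-(\text{a nearest point of }\Gamma\text{ to }y).$$

**Theorem 3.1.** *For the triangular task,*

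$$\inf J=n+\big((45/4)^{1/3}+o(1)\big)\frac n\ell .$$

*Every nonlinear MRNS satisfies $V^\top V/\rho^2\to I$, and its charts are asymptotically copies of the regular hexagon $\sigma K$. Moreover, for every fixed $L$,*

$$\frac1n\sum_{x\in\mathcal S}\ \inf_{t\in\mathbb R^2}\ \frac1{\ell^2}\sum_{\substack{y\in\mathcal S\\|y-x|\le L\ell}}\Big|\frac{u_y}{\rho\ell}-\frac V\rho\,\psi\Big(\frac y\ell-t\Big)\Big|^2\longrightarrow0.\tag{1}$$

The proof is in Appendix C.

Around almost every state, and over any fixed number of periods, the network encodes position modulo a hexagonal lattice. The lattice spacing is

$$\sqrt3\,\sigma\ell=\sqrt3\,\Big(\frac{12}{35\lambda\rho^2}\Big)^{1/3}.$$

This spacing diverges relative to the length of a move. A downstream cell tuned to a region of the dominant PCA plane has firing fields on this lattice. All such cells share spacing and orientation and differ in phase, as cells in a grid module do.

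### 3.2 Four movement directions produce diagonal bricks

Now let $\Lambda=\mathbb Z^2$, with actions stay, left, right, up and down.

**Theorem 3.2.** *For the square task,*

$$\inf J=n+\Big(\frac{3(1+3^{1/3})}{48^{1/3}}+o(1)\Big)\frac n\ell .$$

*Up to the reflection $x_2\mapsto-x_2$, every limiting metric in Theorem 2.3 is $Q[x]=x_1^2+x_1x_2+x_2^2$, and the charts are asymptotically copies of*

$$\Pi_\square=\{x:\ |x_1+x_2|\le2^{1/3},\ |x_1-x_2|\le6^{1/3}\}.$$

The proof is in Appendix C.

The minimal representation breaks the symmetry of this task. Its chart borders run at $45^\circ$ to every move. Within a chart, it shears the square grid into an equilateral triangular lattice in neural space.

## 4 DISCUSSION

One trade-off produces all of these geometries. Sharing action vectors lets the readout recognize a state once, however it was reached. Extending a flat map, however, requires activity that grows with distance. Restarting the map every $L$ steps costs about $1/L$ per state in duplicated readouts and $\lambda\rho^2L^2$ in activity. The balance gives the cube-root law.

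The results strengthen the proposal of Anonymous (2027) that actions shape cognitive maps. The actions determine the dimension, and in the solved tasks they also determine the metric and the shape and orientation of the charts. The theory further predicts that the grid spacing and the largest room with a single map scale together.

These conclusions have several limitations. First, the nonlinear layer is wide and fixed, so the theorems do not cover the ReLU and sigmoid networks simulated in that paper. Second, they describe optima asymptotically, with logarithmically small error terms, and do not address training dynamics. Third, periodicity and spacing emerge from the optimization, but the sixfold symmetry in Theorem 3.1 reflects the six moves. We have not identified the optimal tiles for isotropic movement or in three dimensions. Finally, the theory gives one module and allows its phase to drift over many periods.

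# APPENDIX

## A PROOFS FOR THE ATLAS CHARACTERIZATION

For a function on states, write $\|f\|^2=n^{-1}\sum_x|f(x)|^2$. Constants $C$ do not depend on $\lambda$. Let $w_x$ be the readout row for state $x$, and set $k_x=|w_x|^2-1$. Feasibility gives $\langle w_x,\phi(u_x)\rangle=1$, so $k_x\ge0$. The definition of $\ell$ and Assumption 1 give

$$\tilde J:=\frac\ell n(J-n)=\frac\ell n\sum_xk_x+\frac{\|H\|_F^2}{P\rho^2\ell^2},\qquad
\Big|\frac{\|H\|_F}{\sqrt P}-\|u\|\Big|\le\max_a|v_a|.\tag{2}$$

### A.1 EVERY ATLAS CAN BE REALIZED

**Lemma A.1.** *For fixed $Q\in\mathcal R$ and atlases $c$ of bounded cost, $\inf\tilde J\le\mathcal E(Q,c)+o(1)$.*

*Proof.* Fix $\varepsilon>0$ and choose $V$ with $V^\top V=(1+\varepsilon)^2\rho^2Q$. Since $D_h\ge n+d$, there are orthonormal vectors $o_j$, one per chart, perpendicular to the range of $V$. Put $r=4^{1/\alpha}\rho$, so that $\kappa(r)=\lambda^{2/3}$. Define

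$$v_a=Va,\qquad u_x=V(x-c_j)+r\,o_j/\sqrt2\quad(x\in E_j).$$

A transition from $E_j$ to $x$ has hidden vector $V(x-c_j)+ro_j/\sqrt2$. There are therefore $n+N(c)$ distinct hidden vectors, indexed by pairs $(j,x)$. Let $G$ be their kernel matrix.

For $0<\alpha\le2$, the function $\kappa$ is a mixture of Gaussians (Schoenberg, 1938). Hence $\kappa_r(p):=\kappa(\sqrt{|p|^2+r^2})$ is a nonnegative mixture of Gaussians and defines a positive semidefinite kernel. Subtract its matrix at the points $V(x-c_j)$ from $G$. All entries between different charts cancel. Thus $G\succeq B$, where $B$ is block diagonal with entries

$$B_{(j,x),(j,x')}=\kappa(|V(x-x')|)-\kappa_r(V(x-x')).$$

Write $B=(1-\kappa(r))(I+O)$, where $O$ has zero diagonal. With $\theta=(1+\varepsilon)^\alpha\rho^\alpha\ge1$, bounding row sums gives

$$\|O\|_{\rm op}\le2\sum_{z\in\Lambda\setminus\{0\}}e^{-\theta Q[z]^{\alpha/2}}\le Ce^{-\theta}=C\lambda^{(1+\varepsilon)^\alpha/6}=:\eta .$$

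In particular, $B$ and $G$ are invertible for small $\lambda$.

Let $y_x$ indicate the pairs with second entry $x$. It has at most one nonzero entry in each block. The least-norm exact readout therefore satisfies

$$\|W_2\|_F^2=\sum_xy_x^\top G^{-1}y_x\le\operatorname{tr}B^{-1}\le(n+N(c))\frac{1+2\eta^2}{1-\kappa(r)}.$$

The last step uses $\operatorname{tr}O=0$ and $(1+t)^{-1}\le1-t+2t^2$ for $|t|\le\frac12$. Both $\eta^2$ and $\kappa(r)$ are $o(1/\ell)$. By (2), $\tilde J\le(1+\varepsilon)^2\mathcal E(Q,c)+o(1)$. Let $\varepsilon\to0$. □

### A.2 TWO LOWER BOUNDS ON THE READOUT

**Lemma A.2.** *In a feasible network:*

*(i) If $m\le n_{\rm vis}$ samples with target $x$ have hidden vectors pairwise more than $M$ apart, then $k_x\ge(m-1)(1-n_{\rm vis}\kappa(M))$.*

*(ii) For distinct states $x,y$, we have $k_x\ge\kappa(|u_x-u_y|)^2$.*

*Proof.* For (i), Cauchy–Schwarz gives

$$m^2=\Big\langle w_x,\sum_i\phi(h_i)\Big\rangle^2\le|w_x|^2\,m\big(1+(m-1)\kappa(M)\big).$$

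Hence $|w_x|^2\ge m-m(m-1)\kappa(M)$. For (ii), put $t=\kappa(|u_x-u_y|)$. Then $1=\langle w_x,\phi(u_x)-t\phi(u_y)\rangle^2\le|w_x|^2(1-t^2)$. □

### A.3 EVERY EFFICIENT NETWORK CONTAINS AN ATLAS

**Lemma A.3.** *Suppose a sequence of feasible networks has $\tilde J\le C$. Along a subsequence, $V^\top V/\rho^2\to Q\in\mathcal R$, $v_a=Va+o(\rho)$, and there are atlases with*

$$\tilde J\ge\mathcal E(Q,c)+\frac{\|u-V(x-c)\|^2}{\rho^2\ell^2}-o(1).\tag{3}$$

*Proof.* By (2), $\sum_xk_x\le Cn/\ell$. Each $u_x$ is a column of $H$, so also $\|u\|\le C\rho\ell$.

Set $M=\sqrt\rho$. Call a state *regular* if it is not a boundary state and all hidden vectors with that target are within $M$ of each other. By Lemma A.2(i) and Assumption 2, only $O(n/\ell)$ states are irregular.

Consider a path of $L$ steps, each equal to some $\pm b_i$, with total displacement $z$. For all but $O((L+1)n/\ell)$ starting states $x$, it visits only regular states. Indeed, a regular state has all its moves, so the first failure must occur at an irregular state. If $y$ and $y+b_i$ are regular, then $|u_y+Vb_i-u_{y+b_i}|\le M$. On a regular path, therefore,

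$$|u_{x+z}-u_x-Vz|\le LM.\tag{4}$$

*Step 1: the metric.* Fix $z\in\Lambda\setminus\{0\}$ and a path to it. At least half of the states have $k_x\le C/\ell$, so one of them satisfies (4). Lemma A.2(ii) gives

$$2|u_{x+z}-u_x|^\alpha\ge\log\ell-C=(2-o(1))\rho^\alpha .$$

Thus $|Vz|\ge(1-o(1))\rho$. When $z=a$ is an action, regularity also gives $|u_x+v_a-u_{x+a}|\le M$. Hence $|v_a-Va|\le CM$.

Next take the straight path with $z=Lb_i$ and $L=\lfloor\delta\ell\rfloor$. For a small fixed $\delta>0$, inequality (4) holds for at least half of the states. Averaging over them gives $L(|Vb_i|-M)\le4\|u\|$, so $|Vb_i|\le C\rho$.

A subsequence of $V^\top V/\rho^2$ therefore converges, and its limit $Q$ lies in $\mathcal R$. All $d$ singular values of $V$ are then $\Theta(\rho)$.

*Step 2: the charts.* Decompose

$$u_x=V(x-\tilde c(x))+u_x^\perp,\qquad u_x^\perp\perp\operatorname{range}V.$$

Call two samples *linked* if they have the same target and their hidden vectors are within $M$. If their sources are $y,y'$, projecting onto the range of $V$ gives $|V(\tilde c(y)-\tilde c(y'))|\le CM$. Consequently,

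$$|\tilde c(y)-\tilde c(y')|\le C\rho^{-1/2}.$$

We apply the standard device of rounding to a randomly shifted grid. Let $c(x)$ be the nearest point to $\tilde c(x)$ in a uniformly shifted cubic grid of mesh $\ell\rho^{-1/4}$. The sources of a linked pair receive different anchors with probability at most $C\rho^{-1/4}/\ell$. There are at most $n_{\rm vis}^2n$ linked pairs, so some shift separates only $o(n/\ell)$ of them. Fix that shift.

Suppose $x$ is not the target of a separated pair. Choose one incoming sample from each of its $m_x$ charts. No two are linked, so Lemma A.2(i) gives $k_x\ge(1-o(1))(m_x-1)$. For the remaining states, use $m_x\le n_{\rm vis}$. Summing shows that $N(c)=O(n/\ell)$ and

$$\frac\ell n\sum_xk_x\ge\frac\ell nN(c)-o(1).$$

*Step 3: the activity.* We have $\|u\|^2=\|V(x-\tilde c)\|^2+\|u^\perp\|^2$, and both terms are $O(\rho^2\ell^2)$. Also $\|V(c-\tilde c)\|=o(\rho\ell)$ and $\max_a|v_a|=O(\rho)$. Substitution into (2) gives (3). □

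### A.4 PROOF OF THEOREM 2.3

Partition $\Lambda$ into randomly shifted boxes of side $\lceil\ell\rceil$, anchored at their centers. Each state has $m_x>1$ with probability $O(1/\ell)$. Some shift therefore gives an atlas of bounded cost for any fixed element of $\mathcal R$. By Lemma A.1, a nonlinear MRNS has $\tilde J\le C$.

Lemma A.3 now supplies $Q$ and $c$. Applying Lemma A.1 to this same pair gives $\tilde J\le\mathcal E(Q,c)+o(1)$. Comparison with (3) proves (i) and the formula for $J$. Applying Lemma A.1 to $(Q',c')$ completes (ii).

For (iii), the columns of $H$ are within $o(\rho\ell)$ in root mean square of the vectors $V(s-c(s))$. Singular values are 1-Lipschitz from the Frobenius norm to the Euclidean norm. It therefore suffices to show that $\omega\cdot(x-c(x))$ has variance $\Theta(\ell^2)$, uniformly over unit vectors $\omega$.

The upper bound follows from bounded atlas cost. For the lower bound, only $O(n/\ell)$ states are boundary states or have $m_x>1$. With $L=\lfloor\delta\ell\rfloor$ and $\delta$ small, the path count above shows that $x$ and $x+Lb_i$ share a chart for at least half of the states. The variance is thus at least $L^2(\omega\cdot b_i)^2/8$ for every $i$. □

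## B PROOFS FOR THE SIZE LIMIT

### B.1 SMALL ROOMS

*Proof of Theorem 2.4(i).* Write $\mathcal E(Q,c)=t+I_2$, where $t=\ell N(c)/n$, and put $q=\sum_iQ[b_i]$. Let $c^\circ$ assign each state to the center of its room. Since $N(c^\circ)=o(n/\ell)$,

$$\mathcal E(Q',c^\circ)=\frac{\tau^2}{12}\sum_iQ'[b_i]+o(1).$$

Use Theorem 2.3(ii), first with a fixed reference metric and then with $Q$. For a constant $C_1$ depending only on the lattice and its basis,

$$t+I_2\le C_1\tau^2+o(1),\qquad t+I_2\le\tau^2q/12+o(1).\tag{5}$$

Define $\tau_0$ by $d^2C_1\tau_0^3=1/48$.

In each room, let $D$ be a largest intersection with a chart, and let $\bar x_D$ be its centroid. At least $R^d(R^d-|D|)$ ordered pairs of states in that room lie in different charts. Join each pair by changing the coordinates in order. Each such path visits a state with $m_x>1$, and each state lies on at most $dR^{d+1}$ paths. Hence the fraction $\beta$ of all states outside the sets $D$ satisfies

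$$\beta\le dR\,N(c)/n=d\tau t+o(1).\tag{6}$$

Centroids minimize second moments, and $Q[x-y]\le dR^2q$ on the convex hull of a room. Therefore

$$\frac{\tau^2q}{12}\le\frac1{n\ell^2}\sum_D\sum_{x\in D}Q[x-\bar x_D]+d\tau^2q\beta+o(1)\le I_2+d\tau^2q\beta+o(1).\tag{7}$$

By (5) and (6), $d\beta\le1/48+o(1)$. Then (7) and $I_2\le C_1\tau^2+o(1)$ give $q\le24C_1$. Combining (6), (7) and the second bound in (5),

$$t\le d^2\tau^3q\,t+o(1)\le t/2+o(1).$$

Thus $t\to0$ and $\beta\to0$. Both $I_2$ and the double sum in (7), with its normalization, tend to $\tau^2q/12$. Their difference is

$$\frac1{n\ell^2}\Big(\sum_D|D|\,Q[\bar x_D-c(D)]+\sum_{x\notin\bigcup D}Q[x-c(x)]\Big)=o(1).$$

Since $\beta\to0$, each $\bar x_D$ is within $o(\ell)$ of its room's center. It follows that $\|c-c^\circ\|=o(\ell)$ and $\mathcal E(Q,c)=\mathcal E(Q,c^\circ)+o(1)$. So $c^\circ$ may replace $c$. □

### B.2 LARGE ROOMS

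*Proof of Theorem 2.4(ii).* For $x\in\mathcal S$, the number $m_x$ counts the sets $E_j+\mathcal A$ containing $x$. Points outside the room contribute $O(n/R)$ in total. Hence

$$\sum_j\big(|E_j+\mathcal A|-|E_j|\big)=N(c)+o(n/\ell).\tag{8}$$

For a finite nonempty $E\subset\Lambda$ and any $p\in\mathbb R^d$,

$$|E+\mathcal A|-|E|\ge|E|^{1-1/d},\qquad \sum_{x\in E}Q[x-p]\ge|E|^{1+2/d}/C\quad\text{if }|E|\ge C.\tag{9}$$

For the first bound, the Loomis–Whitney inequality gives a direction $b_i$ in which at least $|E|^{1-1/d}$ lattice lines meet $E$. Each line contributes a new point. For the second, a ball of radius $|E|^{1/d}/C$ contains at most half of $E$.

By (8), (9) and bounded atlas cost, charts smaller than $\delta\ell^d$ contain at most $C\delta^{1/d}n$ states. Charts larger than $\ell^d/\delta$ contain at most $C\delta^{2/d}n$ states. This proves the size claim.

Let $\bar c(x)$ be the centroid of the chart of $x$. Replacing $c$ by $\bar c$ cannot increase $N$, and it reduces the moment term by $(n\ell^2)^{-1}\sum_xQ[c(x)-\bar c(x)]$. Optimality gives $\|c-\bar c\|=o(\ell)$.

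Let $f$ be an affine scalar function with mean zero and $\|f\|=1$. Then $|\nabla f|\le C/R$. Since $x-\bar c(x)$ sums to zero on every chart,

$$\frac1n\sum_xf(x)(x-\bar c(x))=\frac1n\sum_x\big(f(x)-f(\bar c(x))\big)(x-\bar c(x))=O(\ell^2/R)=o(\ell).$$

Thus $n^{-1}\sum_xf(x)u_x=o(\rho\ell)$. Summing squares over an orthonormal basis of $d$ such functions shows that the affine fit explains variance $o(\rho^2\ell^2)$. The total variance is $\Theta(\rho^2\ell^2)$. □

## C PROOFS FOR THE PLANAR SOLUTIONS

For a planar set, $|E|$ denotes area. Let $K=\operatorname{conv}\mathcal A$ have support function $h_K$, and define

$$\operatorname{Per}_K(E)=\sup\Big\{\int_E\operatorname{div}Z:\ Z\in C_c^1(\mathbb R^2;K)\Big\},\qquad
\Phi_Q(E)=\operatorname{Per}_K(E)+\int_EQ[x]\,dx.$$

When finite, $\operatorname{Per}_K(E)=\int_{\partial^*E}h_K(\nu)$, where $\partial^*E$ is the reduced boundary and $\nu$ its outer normal. We use the standard Gauss–Green, slicing and local compactness theorems for sets of finite perimeter (Maggi, 2012). In Sections C.1–C.3, we assume $0<|E|<\infty$ and that $E$ has finite perimeter and second moment.

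### C.1 A SHARP INEQUALITY FOR THE HEXAGON

**Lemma C.1.** *If $K$ is the centered regular hexagon of circumradius one, then*

$$\operatorname{Per}_K(E)+\frac{12}5\int_E|x|^2\,dx\ge3|E|,$$

*with equality exactly when $E=K$ up to a null set.*

*Proof.* We construct a calibrating vector field. In the sector over each side of $K$, choose orthonormal axes in which

$$x=\big(s,\tfrac{\sqrt3}2t\big),\qquad |s|\le t/2.$$

The side is $t=1$. For $t\le1$, define

$$Z=\big(\omega,\tfrac{\sqrt3}2p\big),\qquad p=\frac{3t-t^3}2,\qquad \omega=s\Big(\frac32-\frac{3t^2}{10}-\frac{4s^2}5\Big).$$

For $t>1$, set $Z(x)=Z(x/t)$ and $p=1$.

At $s=\pm t/2$ we have $\omega=\pm p/2$. So $Z$ equals $p$ times the unit radial vector on each sector boundary, and the six pieces form a bounded Lipschitz field. For $t\le1$ we have $\partial_s\omega\ge3/5$, so $|\omega|\le p/2$. Hence $Z\in pK$ everywhere, and $p<1$ in the interior of $K$.

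For $t<1$,

$$\operatorname{div}Z=\partial_s\omega+\partial_tp=3-\tfrac95t^2-\tfrac{12}5s^2=3-\tfrac{12}5|x|^2.$$

For $t>1$, put $B=\frac95+\frac{12}5(s/t)^2\in[\frac95,\frac{12}5]$. Then

$$\operatorname{div}Z-3+\tfrac{12}5|x|^2=\frac{3-B}t+Bt^2-3>0.$$

Indeed, for fixed $B$ the right side vanishes at $t=1$ and has derivative at least $3B-3>0$.

Gauss–Green gives $\int_E\operatorname{div}Z\le\int_{\partial^*E}p\,h_K(\nu)$. Thus

$$\operatorname{Per}_K(E)+\tfrac{12}5\int_E|x|^2-3|E|\ge\int_{\partial^*E}(1-p)h_K(\nu)+\int_E\big(\operatorname{div}Z-3+\tfrac{12}5|x|^2\big)\ge0.$$

Equality requires that $E\subset K$ up to a null set and that $E$ have no perimeter inside $K$. Hence $E=K$. Conversely, $\operatorname{Per}_K(K)=2|K|$ and $\int_K|x|^2=\frac5{12}|K|$ give equality. □

### C.2 METRIC REDUCTION AND SLICING

Call $Q'$ *equilateral* if $Q'[pg_1+qg_2]=p^2-pq+q^2$ in some basis $g_1,g_2$ of $\Lambda$. Its values on $\Lambda\setminus\{0\}$ are positive integers. It never takes the value $2$, because an even value forces both $p$ and $q$ to be even.

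**Lemma C.2.** *For every $Q\in\mathcal R$ and every $E$, some equilateral $Q'$ satisfies $\int_EQ\ge\int_EQ'$.*

*Proof.* We use Selling's classical decomposition of $\Sigma=\int_Exx^\top dx$. Lagrange reduction of the dual lattice with respect to $\Sigma$ gives a basis $g_1,g_2$ of $\Lambda$ in which $0\le\Sigma_{12}\le\frac12\min(\Sigma_{11},\Sigma_{22})$. With $g_3=g_1+g_2$,

$$\Sigma=(\Sigma_{11}-\Sigma_{12})g_1g_1^\top+(\Sigma_{22}-\Sigma_{12})g_2g_2^\top+\Sigma_{12}g_3g_3^\top.$$

The coefficients are nonnegative, and the equilateral form of this basis satisfies $Q'[g_k]=1\le Q[g_k]$. □

**Lemma C.3.** *For a vector $f$ and a linear functional $\xi$ with $\xi(f)\neq0$,*

$$\int_{\partial^*E}|f\cdot\nu|+\int_E\xi^2\ge3\big(\xi(f)^2/12\big)^{1/3}|E|.$$

*Equality requires almost every nonnull slice $\{p:x_0+pf\in E\}$ to be the interval of length $(12/\xi(f)^2)^{1/3}$ centered where $\xi=0$.*

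*Proof.* A slice of length $m\in(0,\infty)$ has at least two boundary points. Its integral of $\xi^2$ is at least $\xi(f)^2m^3/12$, with equality only for the centered interval. By AM–GM,

$$1+1+\xi(f)^2m^3/12\ge3\big(\xi(f)^2/12\big)^{1/3}m.$$

Integrate over the lines parallel to $f$. □

### C.3 THE OPTIMAL TILE AND METRIC

Let $\mu$ denote the constant in Theorem 3.1 or 3.2, according to the task.

**Proposition C.4.** *For every $Q\in\mathcal R$, we have $\Phi_Q(E)\ge\mu|E|$. In the triangular task, equality holds exactly for $Q=I$ and $E=\sigma K$. In the square task, it holds exactly for $Q[x]=x_1^2+x_1x_2+x_2^2$ and $E=\Pi_\square$, or their reflections.*

*Proof.* Choose $Q'$ by Lemma C.2, so that $\Phi_Q(E)\ge\Phi_{Q'}(E)$.

*Triangular task.* Choose unit moves $a_1,a_2,a_3$ summing to zero. Then

$$\sum_ka_ka_k^\top=\tfrac32I,\qquad h_K(\nu)=\sum_k|\tfrac12a_k\cdot\nu|.$$

If $Q'=I$, Lemma C.1 applied to $E/\sigma$ gives $\Phi_I(E)\ge(3/\sigma)|E|=\mu|E|$, with equality exactly for $E=\sigma K$.

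Suppose $Q'\ne I$. The three values $Q'[a_k]$ determine $Q'$, so one of them is at least $3$. Thus $\operatorname{tr}Q'=\frac23\sum_kQ'[a_k]\ge\frac{10}3$. Since $\det Q'=1$, its eigenvalues are $q$ and $1/q$ with $q\ge3$.

Define $\xi_k(x)=\sqrt{2/3}\,a_k^\top Q'^{1/2}x$ and $\beta_k=a_k^\top Q'^{1/2}a_k$. Then $\sum_k\xi_k^2=Q'$ and $\xi_k(a_k/2)^2=\beta_k^2/6$. Lemma C.3 and AM–GM give

$$\big(\Phi_{Q'}(E)/|E|\big)^3\ge\tfrac{81}8(\beta_1\beta_2\beta_3)^{2/3}.$$

For some angle $\vartheta$, we have $\beta_k=m+r\cos(\vartheta+2\pi k/3)$, where $m\pm r=q^{\pm1/2}$. Hence

$$\beta_1\beta_2\beta_3=m^3-\tfrac34mr^2+\tfrac14r^3\cos3\vartheta\ge(m-r)(m+r/2)^2=\frac{(3q+1)^2}{16q^{3/2}}.$$

The last expression increases for $q\ge1$. At $q=3$ its square is $625/432>(10/9)^3$. Therefore

$$\big(\Phi_{Q'}(E)/|E|\big)^3>\tfrac{81}8\cdot\tfrac{10}9=\tfrac{45}4=\mu^3.$$

Equality for $Q$ thus forces $Q'=I$, $E=\sigma K$ and $\int_EQ=\int_E|x|^2$. The hexagon has isotropic second moment, so $\sum_kQ[a_k]=3$. Each term is at least one, which gives $Q=I$.

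*Square task.* Here $h_K(\nu)=|f_1\cdot\nu|+|f_2\cdot\nu|$, with $f_1=(1,1)/2$ and $f_2=(1,-1)/2$. For the standard basis $e_1,e_2$,

$$Q'[2f_1]+Q'[2f_2]=2Q'[e_1]+2Q'[e_2]\ge4.\tag{10}$$

After a reflection, assume that $\gamma=Q'[2f_1]$ is the larger term on the left. Since $2$ is not a value, $\gamma\ge3$.

The determinant of $Q'$ in the basis $f_1,f_2$ is $3/16$. Completing the square gives $Q'=\xi_1^2+\xi_2^2$ with

$$\xi_2(f_1)=0,\qquad \xi_1(f_1)^2=\gamma/4,\qquad \xi_2(f_2)^2=3/(4\gamma).$$

By Lemma C.3,

$$\Phi_{Q'}(E)\ge3\cdot48^{-1/3}\big(\gamma^{1/3}+(3/\gamma)^{1/3}\big)|E|\ge\mu|E|.$$

The last inequality is strict unless $\gamma=3$. In that case, (10) and the absence of the value $2$ force $Q'[2f_2]=Q'[e_1]=Q'[e_2]=1$. Therefore

$$Q'[x]=\tfrac34(x_1+x_2)^2+\tfrac14(x_1-x_2)^2.$$

Equality in both slicing bounds then holds exactly for $E=\Pi_\square$.

The second moment of $\Pi_\square$ is $A f_1f_1^\top+Bf_2f_2^\top$ with $B>A>0$. This equals $\frac A2(e_1e_1^\top+e_2e_2^\top)+(B-A)f_2f_2^\top$. So $\int_EQ=\int_EQ'$ forces $Q[e_1]=Q[e_2]=Q[2f_2]=1$, and $Q=Q'$. □

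### C.4 FROM DISCRETE CHARTS TO TILES

Fix $Q\in\mathcal R$ and a half-open fundamental parallelogram $U$ of $\Lambda$. For a finite nonempty $E\subset\Lambda$ and an anchor $p$, set

$$\widehat E=\frac{E-p+U}{\ell},\qquad 
g(E,p)=\frac{\ell(|E+\mathcal A|-|E|)+\ell^{-2}\sum_{x\in E}Q[x-p]}{|E|}.$$

The perimeter part of the next lemma is a lattice form of the lower bound for anisotropic Minkowski content (Chambolle et al., 2014).

**Lemma C.5.** *Suppose $g(E,p)\to g_\infty<\infty$ along a sequence with $\ell\to\infty$. Along a subsequence, $\widehat E\to E_\infty$ in $L^1$, where*

$$0<|E_\infty|<\infty,\qquad \Phi_Q(E_\infty)\le g_\infty|E_\infty|.$$

*If equality holds, then $\int_{\widehat E\triangle E_\infty}(1+|x|^2)\,dx\to0$.*

*Proof.* By (9), $|E|=\Theta(\ell^2)$. The sets $\widehat E$ therefore have areas bounded above and below. Their perimeters are at most $C(|E+\mathcal A|-|E|)/\ell=O(1)$, and their second moments are bounded. Local compactness gives a limit $E_\infty$, and the moment bound makes the convergence global in $L^1$. Moreover,

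$$g(E,p)|\widehat E|=\ell\big(|\widehat E+\mathcal A/\ell|-|\widehat E|\big)+\int_{\widehat E}Q+o(1).\tag{11}$$

Let $Z\in C_c^1(\mathbb R^2;K)$. Barycentric coordinates in a triangulation of $K$ with vertices $\mathcal A$ give Lipschitz functions $\theta_a\ge0$ such that $\sum_a\theta_a=1$ and $\sum_a\theta_aa=Z$. They are constant outside a compact set. Integrating

$$\mathbf 1_{\widehat E+\mathcal A/\ell}(x)\ge\sum_a\theta_a(x)\mathbf 1_{\widehat E}(x-a/\ell)$$

shows that the first term on the right of (11) is at least

$$\int_{\widehat E}\sum_a\ell\big(\theta_a(y+a/\ell)-\theta_a(y)\big)\,dy\longrightarrow\int_{E_\infty}\operatorname{div}Z.$$

The limit follows from Rademacher's theorem and bounded convergence. Taking the supremum over $Z$ bounds the lower limit of that term by $\operatorname{Per}_K(E_\infty)$. Fatou's lemma handles the second term.

If equality holds, both terms converge to their lower bounds. Scheffé's lemma then gives $\int_{\widehat E\triangle E_\infty}Q\to0$. □

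### C.5 PROOFS OF THEOREMS 3.1 AND 3.2

It suffices to work along an arbitrary subsequence supplied by Theorem 2.3.

*The optimal cost.* Tile the plane periodically by translates of $\ell\Pi$, where $\Pi=\sigma K$ or $\Pi_\square$. Shift the tiling so that no lattice point lies on a border, and anchor each tile at its center. Adding $\mathcal A$ to a tile's lattice points adds one lattice row along each side, up to $O(1)$ points.

For the hexagon, this adds $6\sigma\ell+O(1)$ points to $3\sigma^2\ell^2+O(\ell)$. For the brick, it adds $(a+b)\ell+O(1)$ points to $ab\ell^2/2+O(\ell)$, where $a=16^{1/3}$ and $b=48^{1/3}$. In both cases, $g\to\mu$ for the optimal metric. Tiles meeting the room's boundary contain $o(n)$ lattice points. This atlas therefore has cost at most $\mu+o(1)$.

For the atlas of the MRNS, (8) and Theorem 2.3(ii) now give

$$\sum_j\frac{|E_j|}n\,g(E_j,c_j)=\mathcal E(Q,c)+o(1)\le\mu+o(1).\tag{12}$$

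Lemma C.5 and Proposition C.4 imply $\inf_{E,p}g(E,p)\ge\mu-o(1)$. Thus $\mathcal E(Q,c)\to\mu$, which proves both cost formulas.

*The metric and the charts.* By (12) and Markov's inequality, there is $\delta_\lambda\to0$ such that charts with $g\le\mu+\delta_\lambda$ contain $n-o(n)$ states. Call these charts *good*.

For any sequence of good charts, a limit from Lemma C.5 attains equality in Proposition C.4. Hence $Q$ is one of the stated metrics, and the limit is its corresponding tile $\Pi$. Since the sequence was arbitrary,

$$\sup_{j\text{ good}}\int_{\widehat E_j\triangle\Pi}(1+|x|^2)\,dx\to0.\tag{13}$$

This proves Theorem 3.2 and all of Theorem 3.1 except (1).

*Periodicity.* Call a state $y$ *typical* if its chart is good and $y\in c(y)+\ell\Pi$. Define

$$\zeta(y)=\frac{|u_y-V(y-c(y))|^2}{\rho^2\ell^2}+\Big(1+\frac{|y-c(y)|^2}{\ell^2}\Big)\mathbf 1_{\{y\text{ not typical}\}}.$$

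The mean of $\zeta$ tends to zero. The first term is controlled by Theorem 2.3(i), and the second on good charts by (13). The other charts contain $o(n)$ states. They also contribute $o(1)$ to (12), because the good charts already contribute $\mu-o(1)$.

Choose $L_\lambda\to\infty$ sufficiently slowly. By averaging, for all but $o(n)$ states $x$, every lattice point within $L_\lambda\ell$ of $x$ lies in the room and

$$\ell^{-2}\sum_{|y-x|\le L_\lambda\ell}\zeta(y)\le1/L_\lambda.$$

Take any sequence of such states $x$, and rescale the plane by $y\mapsto(y-x)/\ell$. Good charts are disjoint and satisfy (13), so their rescaled anchors are uniformly separated. Along a subsequence, these anchors converge locally to a discrete set $\Gamma'$. The hexagons $\Gamma'+\Pi$ have disjoint interiors. They cover the plane, because states that are not typical have vanishing density on every bounded set.

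A tiling by translates of a regular hexagon is a honeycomb. Indeed, a vertex inside another tile's side would leave a $60^\circ$ gap that no tile could fill. So the tiling is edge-to-edge, and $\Gamma'=\Gamma+t$ for some $t$.

For typical states in a bounded rescaled window, at any fixed positive distance from the limiting borders, it follows that

$$\frac{y-c(y)}\ell=\psi\Big(\frac{y-x}\ell-t\Big)+o(1).$$

Every squared error in (1) is at most $C(1+\zeta(y))$. The nontypical states therefore contribute $o(1)$, and thin strips along the borders contribute arbitrarily little. Hence the inner infimum in (1) tends to zero, uniformly over the chosen $n-o(n)$ states $x$.

The same bound shows that the remaining $o(n)$ states contribute at most $o(1)+C_L\,n^{-1}\sum_y\zeta(y)=o(1)$ to the outer average. This proves (1). □
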